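\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\tr{\operatorname{tr}}
\def\Tr{\operatorname{Tr}}
\def\Cov{\operatorname{Cov}}
\def\Var{\operatorname{Var}}
\def\dist{\operatorname{dist}}
\def\cQ{\mathcal{Q}}
\def\cK{\mathcal{K}}
\def\cH{\mathcal{H}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{hs}}}

\begin{document}

\title{Asymptotic optimality of $\ell_2/\ell_1$ block-length dependent thresholds over all measurement matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

The weak threshold of $\ell_2/\ell_1$-optimization is known exactly, for every block-length $d$, when the system matrix is i.i.d.\ Gaussian \cite{S09,S13}. We ask how much any other matrix can gain. The unknown vector has $n\to\infty$ blocks. A fraction $\beta$ of them are nonzero, with uniformly random locations and directions, and there are $\alpha dn$ noiseless equations. We show that for \emph{every} matrix $\ell_2/\ell_1$-optimization fails with overwhelming probability if $\alpha<2\beta-\beta^2$. Hence no design saves more than half an equation per block over a Gaussian matrix. For fixed $\beta$ and $d\to\infty$ we show that the best ratio over all matrices is
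$\alpha=2\beta-\beta^2+(1-\beta)^2/(2d)+o(1/d)$.
This is the Gaussian value including its block-length dependent term, so the possible saving per block tends to zero. For each fixed $d$, including ordinary $\ell_1$-optimization, we show that the Gaussian value of $1-\alpha$ is asymptotically optimal over all matrices as $\beta\to1$. Finally, for every $d$ and $\beta$, the Gaussian threshold is exactly optimal among ensembles that are invariant under rotations of windows of columns whose length tends to infinity. This class contains the usual spatially coupled Gaussian matrices. Exact optimality over all matrices at a fixed pair $(\beta,d)$ is not claimed.

\vspace*{0.25in} \noindent {\bf Index Terms: Linear systems of equations; $\ell_2/\ell_1$-optimization; compressed sensing; measurement design.}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
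\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The basic problem of compressed sensing is to find a sparse solution of
\begin{equation}
Ax=y, \label{eq:system}
\end{equation}
where $A$ has size $M\times N$ and $M<N$. The standard method minimizes $\|x\|_1$ subject to (\ref{eq:system}). For suitable random $A$ it succeeds in the \emph{linear} regime, where both $M$ and the sparsity are proportional to $N$ \cite{CRT,Don06}. For Gaussian $A$ and a typical signal, the boundary between success and failure is an explicit curve.

This curve and its relatives for structured signals are the usual benchmarks of the field. They describe one particular way of measuring, however, and in many applications $A$ can be chosen. For some decoders the choice matters a great deal. Spatially coupled matrices, for example, take Bayesian message passing all the way to the information-theoretic limit \cite{KMSSZ,DJaM}. It is therefore natural to ask whether the Gaussian curve is a limitation of Gaussian matrices or of the convex program itself. An answer needs a converse that holds for matrices about which nothing is assumed. We develop such a converse for block-sparse signals.

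%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Block-sparse signals, $\ell_2/\ell_1$-algorithm, and the choice of $A$}
\label{sec:alg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $N=dn$ and split $x\in\R^N$ into blocks $x_1,\dots,x_n\in\R^d$. We write $|\cdot|$ for the Euclidean norm. The \emph{location} of $x$ is the set $S=\{i:x_i\neq0\}$, and its \emph{directions} are the vectors $u_i=x_i/|x_i|$, $i\in S$. The $\ell_2/\ell_1$-algorithm (see \cite{SPH}) solves
\begin{eqnarray}
\mbox{min} & & \sum_{i=1}^n|x_i| \nonumber\\
\mbox{subject to} & & Ax=y. \label{eq:l2l1}
\end{eqnarray}
For $d=1$ this is $\ell_1$-optimization. Whether $x$ solves (\ref{eq:l2l1}) with $y=Ax$ depends on $x$ only through its location and directions.

Fix $\beta\in(0,1)$ and put $k=\lfloor\beta n\rfloor$ and $q=1-\beta$. Let $\chi_d$ be the norm of a standard normal vector in $\R^d$. Stojnic \cite{S09,S13} proved that an i.i.d.\ Gaussian matrix with $\alpha N$ rows recovers a fixed vector with $k$ nonzero blocks with overwhelming probability if $\alpha>\alpha_w(\beta,d)$, and fails with overwhelming probability if $\alpha<\alpha_w(\beta,d)$. In the form used in \cite{DJM,ALMT}, his weak threshold is
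\begin{equation}
\alpha_w(\beta,d)=\frac1d\inf_{\tau\geq0}\left(\beta(d+\tau^2)+qE(\chi_d-\tau)_+^2\right). \label{eq:alphaw}
\end{equation}
Its inverse function is the weak threshold $\beta_w$, so an upper bound on $\beta_w$ is the same as a lower bound on $\alpha$. We will need the constant
\begin{equation}
\gamma_d=\frac{(E\chi_d)^2}{d}=\frac2d\left(\frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)}\right)^2,\qquad
1-\frac1{2d}\leq\gamma_d=1-\frac1{2d}+O(d^{-2}). \label{eq:gamma}
\end{equation}
The inequality is classical \cite{Watson}. One has $\gamma_1=2/\pi$, and $\gamma_d$ is also the constant of the rank-$d$ positive semidefinite Grothendieck problem \cite{BOV}.

We now let the matrix vary. For a fixed $A$, let $p_k(A)$ be the probability that $x$ is a solution of (\ref{eq:l2l1}), unique or not, when $S$ is a uniformly random set of size $k$ and the directions are independent and uniform on the unit sphere. Call $\alpha$ \emph{attainable} if, along some sequence $n\to\infty$, there are matrices with at most $\alpha N$ rows and $p_k(A)\geq e^{-o(n)}$. Define
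\begin{equation}
\alpha_*(\beta,d)=\inf\{\alpha:\alpha\mbox{ is attainable}\}. \label{eq:alphastar}
\end{equation}
This definition is generous to the designer. If $\alpha<\alpha_*$, there is a $c>0$ such that $p_k(A)\leq e^{-cn}$ for all large $n$ and \emph{all} matrices with at most $\alpha N$ rows. By averaging, every random ensemble of such matrices then fails with overwhelming probability on some fixed location and directions. So $\alpha_*$ bounds the weak threshold of every ensemble. Fixed positive weights in (\ref{eq:l2l1}) can be absorbed into $A$, and jointly sparse recovery is the case $A=A_0\otimes I_d$, so both are covered.

Gaussian matrices show that $\alpha_*\leq\alpha_w$. Dropping the positive part in (\ref{eq:alphaw}) and taking $\tau=qE\chi_d$ gives
\begin{equation}
\alpha_*(\beta,d)\leq\alpha_w(\beta,d)\leq1-\gamma_dq^2\leq2\beta-\beta^2+\frac{q^2}{2d}. \label{eq:sandwich}
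\end{equation}
Our results go in the other direction.
\begin{itemize}
\item For all $\beta$ and $d$ one has $\alpha_*\geq2\beta-\beta^2$.
\item For fixed $\beta$ and $d\to\infty$ one has $\alpha_*=\alpha_w-o(1/d)$.
\item For fixed $d$ and $\beta\to1$ one has $(1-\alpha_*)/(1-\alpha_w)\to1$.
\item For all $\beta$ and $d$, no $\alpha<\alpha_w$ is reached by an ensemble that is invariant under rotations of sufficiently long windows of columns.
\end{itemize}
The first three statements form Theorem \ref{thm:main}, and the fourth is Theorem \ref{thm:windows}.

Most earlier work on non-Gaussian matrices shows that some class of matrices has the \emph{same} threshold as Gaussian ones. This is known for independent entries under suitable assumptions \cite{BLM,OT}. For real and complex $\ell_1$-optimization it was recently shown for deterministic matrices whose centered row-space projection obeys an $\ell_4$ bound \cite{Proj}. Such results say nothing about matrices outside the class, and replica calculations indicate that correlations between columns do move the threshold \cite{TK}. Experiments suggest that spatial coupling does little for $\ell_1$-optimization \cite{KP}. Converses for all matrices are known for the \emph{strong} threshold, up to constant factors \cite{LN,FPRU}, but they use a worst-case signal. For the weak threshold in the linear regime, the only published bound for all matrices that we know of is the information-theoretic $\alpha\geq\beta$ (see \cite{WV}).

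Several of our ingredients have a history. The least-squares dual vector is due to Fuchs \cite{Fuchs}, and Eldar and Rauhut \cite{ER} used it with random directions to prove success. We use it to prove failure. The first step of our argument is close in spirit to the erasure Welch bounds of Haikin, Zamir and Gavish \cite{HZG}, which say that random subsets of an arbitrary frame cannot outperform the MANOVA law in certain moments. Lemma \ref{lem:blowup} is a form of the blowing-up method \cite{AGK}. The result on windows is built on the conic kinematic formula as presented in \cite{ALMT}.

Section \ref{sec:key} collects the tools. Section \ref{sec:general} treats arbitrary matrices, Section \ref{sec:windows} treats locally invariant ensembles, and Section \ref{sec:discuss} contains concluding remarks.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Key theorems}
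\label{sec:key}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $W\subset\R^N$ be the row space of $A$. The subgradient optimality condition for (\ref{eq:l2l1}), which is dual to the null-space characterization in \cite{S13}, reads as follows.

\begin{theorem}\label{thm:cert}
A vector with location $S$ and directions $u_i$ solves (\ref{eq:l2l1}) if and only if there is a $z\in W$ with $z_i=u_i$ for $i\in S$ and $|z_j|\leq1$ for all $j$.
\end{theorem}

In the proofs we use the \emph{product model}. Each $i$ belongs to $S$ independently with probability $\beta$, and $u_1,\dots,u_n$ are independent uniform unit vectors, independent of $S$. Since $P(|S|=k)=e^{-o(n)}$, the probability of success in this model is at least $e^{-o(n)}p_k(A)$. We write $T$ for the complement of $S$, $u_S$ for the vector with blocks $u_i$ on $S$ and $0$ on $T$, and $E_u$ for expectation given $S$.

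For matrices, $\|\cdot\|$ is the operator norm and $B_{ij}$ is a $d\times d$ block. We normalize traces by the block-length:
\begin{equation*}
\tr B=\frac1d\Tr B,\qquad \hs{B}^2=\tr(BB^T),\qquad\mbox{so that}\quad E_u|Bu|^2=\hs{B}^2 .
\end{equation*}

\begin{theorem}[\cite{McD,Ledoux}]\label{thm:conc}
\begin{enumerate}
\item If $h\geq0$ is a function of $n$ independent variables, and changing one variable changes $h$ by at most $1$, then $P(h=0)\leq e^{-2(Eh)^2/n}$.
\item On any product of unit spheres of $\R^d$, $d\geq3$, every Lipschitz function $f$ satisfies $\Var f\leq E|\nabla f|^2/(d-1)$. If $f$ is $1$-Lipschitz, then $P(|f-Ef|>t)\leq2e^{-(d-2)t^2/2}$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:blowup}
Let $\alpha$ be attainable. Along the corresponding sequence of matrices there is a random $z^*\in W$, with $|z^*_j|\leq1$ for all $j$, such that $h=|\{i\in S:z_i^*\neq u_i\}|$ satisfies $Eh=o(n)$.
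\end{lemma}
\begin{proof}
Among the vectors of $W$ whose blocks all lie in the unit ball, let $z^*$ be one that minimizes $h$. Changing one pair $(1_{i\in S},u_i)$ changes the minimum by at most $1$. By Theorem \ref{thm:cert}, $P(h=0)\geq e^{-o(n)}$. Now apply the first part of Theorem \ref{thm:conc}.
\end{proof}

\begin{lemma}\label{lem:cov}
If $F$ and $F'$ are positive semidefinite, then
\begin{equation*}
\frac2d\tr(FF')-\frac6d\sum_i\tr F_{ii}\,\tr F'_{ii}\;\leq\;\Cov(u^TFu,u^TF'u)\;\leq\;\frac2d\tr(FF').
\end{equation*}
In particular $E|Bu|^4\leq3\hs{B}^4$ for every matrix $B$.
\end{lemma}
\begin{proof}
On one sphere, $E(u_i^TF_{ii}u_i)(u_i^TF'_{ii}u_i)=(\Tr F_{ii}\Tr F'_{ii}+2\Tr F_{ii}F'_{ii})/(d(d+2))$. Adding the contributions of the off-diagonal blocks gives
\begin{equation*}
\Cov(u^TFu,u^TF'u)=\frac{2\Tr(FF')}{d^2}-\sum_i\frac{4\Tr(F_{ii}F'_{ii})+2\Tr F_{ii}\Tr F'_{ii}}{d^2(d+2)}.
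\end{equation*}
All claims follow, since $0\leq\Tr(X X')\leq\Tr X\Tr X'$ for positive semidefinite $X,X'$.
\end{proof}

The last tool is needed only in Section \ref{sec:windows}. The conic intrinsic volumes of a closed convex cone $\cK\subset\R^D$ form a probability distribution on $\{0,\dots,D\}$. Let $V(\cK)$ be a random variable with this distribution. Then $V(\cK)\leq\dim\cK$ and $D-EV(\cK)=E\dist^2(g,\cK)$, where $g$ is standard normal. If $\cK$ is one half of an $l$-dimensional subspace, then $V(\cK)$ is uniform on $\{l-1,l\}$.

\begin{theorem}[{\cite[Section 5]{ALMT}, \cite[Section 6.5]{SW}}]\label{thm:kin}
Let $\cK,\cK'\subset\R^D$ be closed convex cones, where $\cK$ is not a subspace. Let $O$ be a uniformly random orthogonal matrix, and let $V=V(\cK)$ and $V'=V(\cK')$ be independent. Then
\begin{equation*}
P(O\cK\mbox{ and }\cK'\mbox{ share a ray})=2P(V+V'\in\{D+1,D+3,\dots\})\leq P(V+V'\geq D).
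\end{equation*}
For convex cones that are not closed, the probability on the left is the same as for their closures.
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Upper-bounding $\beta_w$ -- general $A$}
\label{sec:general}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Throughout this section $\alpha$ is attainable, $z^*$ and $h$ are as in Lemma \ref{lem:blowup}, and
\begin{equation*}
\alpha=2\beta-\beta^2+\eta .
\end{equation*}
The matrix is deterministic, so all the randomness comes from $S$ and $u$.

\subsection{Any block-length}
\label{sec:any}

We compare $z^*$ with the cheapest vector of $W$ that nearly interpolates $u$ on $S$. Fix $\nu\in(0,\frac12]$. Let $\Lambda$ be the diagonal matrix equal to $1$ on the blocks in $T$ and to $1/\nu$ on the blocks in $S$, and put
\begin{equation*}
\cQ_\nu(v)=(v-u_S)^T\Lambda(v-u_S)=\sum_{j\in T}|v_j|^2+\frac1\nu\sum_{i\in S}|v_i-u_i|^2 .
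\end{equation*}
Let the columns of $B$ be a basis of $W$, and let $G=G(S)=B(B^T\Lambda B)^{-1}B^T$. Then $\Lambda^{1/2}G\Lambda^{1/2}$ is an orthogonal projection of rank $\dim W$. Hence
\begin{equation}
0\preceq G^2\preceq G\preceq I,\qquad \tr(G\Lambda)\leq\alpha n . \label{eq:Gfacts}
\end{equation}
The minimizer of $\cQ_\nu$ over $W$ is $z=Gu_S/\nu$, and
\begin{equation}
\cQ_\nu(v)=\cQ_\nu(z)+(v-z)^T\Lambda(v-z),\qquad v\in W. \label{eq:pyth}
\end{equation}
Define the energy $e_\nu$ and the slack $\Xi\geq0$ by
\begin{equation*}
e_\nu=\frac1nE\cQ_\nu(z),\qquad \Xi=(z^*-z)^T\Lambda(z^*-z)+\sum_{j\in T}(1-|z_j^*|^2).
\end{equation*}
Since $\cQ_\nu(z^*)\leq\sum_{j\in T}|z_j^*|^2+4h/\nu$, taking $v=z^*$ in (\ref{eq:pyth}) gives
\begin{equation}
e_\nu+\frac{E\Xi}{n}\leq q+\frac{4Eh}{\nu n}. \label{eq:upper}
\end{equation}
In particular $e_\nu\leq1$ for large $n$.

Next we bound $e_\nu$ from below. For every $i$ let
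\begin{equation*}
D_i=G_{ii}(S\setminus\{i\}),\qquad \hat D_i=\nu I+(1-\nu)D_i .
\end{equation*}
Then $0\preceq D_i\preceq\hat D_i\preceq I$. The key property is that $D_i$ is independent of whether $i\in S$. For $i\notin S$ the Woodbury formula gives
\begin{equation}
G(S\cup\{i\})=G(S)-(1-\nu)G_{\cdot i}(S)\hat D_i^{-1}G_{i\cdot}(S),\qquad
G_{\cdot i}(S\cup\{i\})=\nu\,G_{\cdot i}(S)\hat D_i^{-1}. \label{eq:wood}
\end{equation}
Thus $G_{ii}=D_i$ for $i\in T$, while $G_{ii}/\nu=I-\nu(I-D_i)\hat D_i^{-1}$ for $i\in S$. Write $\langle f(D)\rangle=\frac1n\sum_iE\tr f(D_i)$. From $\cQ_\nu(z)=|S|/\nu-u_S^TGu_S/\nu^2$ and from the trace bound in (\ref{eq:Gfacts}) we get
\begin{equation}
e_\nu=\beta\langle(I-D)\hat D^{-1}\rangle\geq\beta\big(\langle\hat D^{-1}\rangle-1\big),\qquad
q\langle D\rangle+\beta-\nu e_\nu\leq\alpha . \label{eq:two}
\end{equation}
As $\alpha-\beta=\beta q+\eta$ and $e_\nu\leq1$, the second relation yields $\langle\hat D\rangle\leq\beta+(\eta+2\nu)/q$. We insert the identity
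$1/t=2/\beta-t/\beta^2+(t-\beta)^2/(\beta^2t)$
into the first relation and obtain
\begin{equation}
e_\nu\geq q-\frac{\eta+2\nu}{\beta q}+\frac\Delta\beta,\qquad\mbox{where}\quad \Delta=\langle(\hat D-\beta I)^2\hat D^{-1}\rangle\geq0 . \label{eq:lower}
\end{equation}
Comparing (\ref{eq:upper}) and (\ref{eq:lower}) gives the basic inequality
\begin{equation}
\frac\Delta\beta+\frac{E\Xi}n\leq\frac{\eta+2\nu}{\beta q}+\frac{4Eh}{\nu n}. \label{eq:basic}
\end{equation}
The left side is nonnegative. Letting $n\to\infty$ and then $\nu\to0$, we conclude that
\begin{equation}
\alpha\geq2\beta-\beta^2. \label{eq:first}
\end{equation}

\subsection{The block-length dependent term}
\label{sec:long}

The next term comes from the slack. If a matrix is close to (\ref{eq:first}), then (\ref{eq:basic}) forces the off-diagonal blocks of $G$ to be small. Each $z_j$ is then a sum of many small independent vectors, so its norm fluctuates. Removing these fluctuations without leaving $W$ has a cost, which we bound from below with the sharp constant.

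Fix $\beta$, let $d\to\infty$, and take $\alpha=\alpha_*(\beta,d)+d^{-2}$. This $\alpha$ is attainable, and $0\leq\eta\leq1/d$ by (\ref{eq:sandwich}) and (\ref{eq:first}). Set $\nu=d^{-2}$. For each $d$ choose a matrix from the sequence with $n$ so large that $4Eh/(\nu n)\leq d^{-2}$. For large $d$, the bounds (\ref{eq:upper}) and (\ref{eq:lower}) then also hold with $\nu$ replaced by any number in $[\nu,\frac12]$. In this subsection $o(n)$ means $n$ times a quantity that tends to zero as $d\to\infty$ with the other parameters fixed. Constants in $O(\cdot)$ depend only on $\beta$ and on any displayed subscripts.

We have $z_T=Cu_S$, where $C=G_{TS}/\nu$. For $j\in T$ and $i\in S$ let
\begin{equation*}
c_{ji}=\hs{C_{ji}}^2,\qquad \sigma_j^2=\sum_{i\in S}c_{ji}=E_u|z_j|^2 .
\end{equation*}
By (\ref{eq:basic}), $\Delta=O(1/d)$ and $E\Xi=O(n/d)$. Also $(|z_j|-1)^2\leq2|z_j^*-z_j|^2+2(1-|z_j^*|^2)$ and $(\sigma_j-1)^2\leq E_u(|z_j|-1)^2$. It follows that
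\begin{equation}
E\sum_i\hs{D_i-\beta I}^2=O(n/d),\qquad E\sum_{j\in T}(|z_j|-1)^2=O(n/d),\qquad E\sum_{j\in T}|\sigma_j^2-1|=o(n). \label{eq:flat}
\end{equation}

\paragraph{Near-optimal matrices are incoherent.}
For distinct $i,j\in T$ let $\rho_{ji}(S)=\hs{G_{ji}(S)}^2$.

\begin{lemma}\label{lem:incoh}
$E\sum_{i\neq j\in T}\rho_{ji}^2=o(n)$.
\end{lemma}
\begin{proof}
Let $\ell_j(S)=\tr G_{jj}(S)\in[0,1]$. By (\ref{eq:wood}) and $\hat D_i\preceq I$,
\begin{equation*}
(1-\nu)\rho_{ji}(S)\leq\ell_j(S)-\ell_j(S\cup\{i\}),\qquad \rho_{ji}(S)\leq c_{ji}(S\cup\{i\}).
\end{equation*}
Therefore
\begin{equation*}
(1-\nu)\rho_{ji}(S)^2\leq\rho_{ji}(S)\,|\ell_j(S)-\beta|+c_{ji}(S\cup\{i\})\,|\ell_j(S\cup\{i\})-\beta| .
\end{equation*}
By (\ref{eq:Gfacts}), $\sum_i\rho_{ji}\leq1$. For any function $f$ the product model gives
\begin{equation}
\beta\,E\sum_{i\notin S}f(i,S\cup\{i\})=q\,E\sum_{i\in S}f(i,S). \label{eq:shift}
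\end{equation}
Summing over $i$ and $j$, we find
\begin{equation*}
(1-\nu)E\sum_{i\neq j\in T}\rho_{ji}^2\leq E\sum_{j\in T}\Big(1+\frac q\beta\sigma_j^2\Big)|\ell_j-\beta| .
\end{equation*}
For $j\in T$ we have $|\ell_j-\beta|\leq\min(1,\hs{D_j-\beta I})$, so the right side is $o(n)$ by (\ref{eq:flat}).
\end{proof}

\paragraph{Removing large singular values.}
Nothing is assumed about the conditioning of $C$, so we truncate it. For $\epsilon\in(0,\frac12]$ let $\Pi$ project onto the right singular vectors of $C$ whose singular values exceed $2/\sqrt\epsilon$. We call $\tilde C=C(I-\Pi)$ the \emph{$\epsilon$-truncation} of $C$. It satisfies
\begin{equation}
\Gamma:=\tilde C\tilde C^T=\tilde CC^T\preceq CC^T,\qquad \|\Gamma\|\leq4/\epsilon . \label{eq:Gamma}
\end{equation}
Let $\tilde c_{ji}=\hs{\tilde C_{ji}}^2$.

\begin{lemma}\label{lem:trunc}
For fixed $\epsilon$ and large $d$ we have $E\hs{C-\tilde C}^2=O(\epsilon n)$. Moreover, $E\sum_{j\in T,i\in S}\tilde c_{ji}c_{ji}=o(n)$.
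\end{lemma}
\begin{proof}
Let $\bar z$ minimize $\cQ_\epsilon$ over $W$, and write $\bar z_T=\bar Cu_S$. The bound $|\bar z_T|^2\leq\cQ_\epsilon(0)=|u_S|^2/\epsilon$ holds for arbitrary vectors $u_i$, so $\|\bar C\|\leq1/\sqrt\epsilon$. By (\ref{eq:pyth}) for $\cQ_\epsilon$,
\begin{equation*}
|z-\bar z|^2\leq\cQ_\epsilon(z)-\cQ_\epsilon(\bar z)\leq\cQ_\nu(z)-\cQ_\epsilon(\bar z).
\end{equation*}
Using (\ref{eq:upper}) for $e_\nu$ and (\ref{eq:lower}) for $e_\epsilon$, we get $E\hs{C-\bar C}^2\leq n(e_\nu-e_\epsilon)=O(\epsilon n)$. By the choice of $\Pi$, $\hs{\bar C\Pi}\leq\frac12\hs{C\Pi}$. Hence $\hs{C\Pi}\leq2\hs{C-\bar C}$, which proves the first claim.

For the second claim, (\ref{eq:wood}) gives $C_{ji}=G_{ji}(S\setminus\{i\})\hat D_i^{-1}$. Therefore
\begin{equation*}
c_{ji}\leq\frac2{\beta^2}\rho_{ji}(S\setminus\{i\})+2s_{ji},\qquad s_{ji}=\hs{G_{ji}(S\setminus\{i\})(\hat D_i^{-1}-\beta^{-1}I)}^2 .
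\end{equation*}
Since $(G(S\setminus\{i\})^2)_{ii}\preceq\hat D_i$, we have $\sum_js_{ji}\leq\beta^{-2}\tr((\hat D_i-\beta I)^2\hat D_i^{-1})$. So $E\sum_{j,i}s_{ji}\leq n\Delta/\beta^2=o(n)$. Also $\sum_i\tilde c_{ji}\leq4/\epsilon$ for each $j$. By the Cauchy--Schwarz inequality,
\begin{equation*}
E\sum_{j,i}\tilde c_{ji}c_{ji}\leq\frac{8\sqrt n}{\beta^2\epsilon}\Big(E\sum_{j,i}\rho_{ji}(S\setminus\{i\})^2\Big)^{1/2}+\frac8\epsilon E\sum_{j,i}s_{ji}.
\end{equation*}
This is $o(n)$ by (\ref{eq:shift}) and Lemma \ref{lem:incoh}.
\end{proof}

\paragraph{Multipliers.}
For numbers $\mu_j$, $j\in T$, let $\mu z$ be the vector with blocks $\mu_jz_j$ on $T$ and $0$ on $S$. Suppose that $|\mu_j|\leq\kappa<1$, and put $v=z^*-z\in W$. Since $1-|z_j^*|^2\geq0$,
\begin{eqnarray}
\Xi & \geq & v^T\Lambda v+\sum_{j\in T}\mu_j(|z_j+v_j|^2-1)\nonumber\\
& \geq & \sum_{j\in T}\mu_j(|z_j|^2-1)+2(\mu z)^Tv+(1-\kappa)v^T\Lambda v\nonumber\\
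& \geq & \sum_{j\in T}\mu_j(|z_j|^2-1)-\frac{(\mu z)^TG(\mu z)}{1-\kappa}. \label{eq:lagr}
\end{eqnarray}
The last step minimizes over $v\in W$.

Fix $\epsilon\in(0,\frac12]$ and $R\geq1$. Let $\tilde C$ and $\Gamma$ be as in (\ref{eq:Gamma}), let $\tilde z=\tilde Cu_S$, and let $\psi$ clip its argument to $[-R,R]$. For $j\in T$ define
\begin{equation}
X_j=\sqrt d\,(|\tilde z_j|^2-E_u|\tilde z_j|^2),\qquad f_j=\psi(X_j)-E_u\psi(X_j),\qquad \mu_j=\frac{f_j}{2\beta\sqrt d}. \label{eq:mu}
\end{equation}
Then $E_uf_j=0$ and $|f_j|\leq2R$, so we may take $\kappa=R/(\beta\sqrt d)\to0$. Let $\theta_j=\tr(\Gamma_{jj}^2)\leq16/\epsilon^2$. We have $\theta_j\geq2\tr\Gamma_{jj}-1$ and $\sum_j\tr\Gamma_{jj}=\sum_j\sigma_j^2-\hs{C-\tilde C}^2$. So Lemma \ref{lem:cov}, (\ref{eq:flat}) and Lemma \ref{lem:trunc} give
\begin{equation}
E_uf_j^2\leq E_uX_j^2\leq2\theta_j,\qquad E\sum_{j\in T}\theta_j\geq(q-O(\epsilon))n-o(n). \label{eq:theta}
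\end{equation}
The next two lemmas estimate the two terms of (\ref{eq:lagr}).

\begin{lemma}\label{lem:gain}
$\displaystyle\sqrt d\,E\sum_{j\in T}f_j(|z_j|^2-1)\geq2E\sum_{j\in T}\theta_j-O_\epsilon(n/R)-o(n)$.
\end{lemma}
\begin{proof}
Write $f_j=X_j-r_j$, where $E_ur_j=0$. Apply Lemma \ref{lem:cov} with $F=\tilde C_{j\cdot}^T\tilde C_{j\cdot}$ and $F'=C_{j\cdot}^TC_{j\cdot}$. By (\ref{eq:Gamma}), $\tr(FF')=\theta_j$. Hence
\begin{equation*}
\sqrt d\,E_uX_j(|z_j|^2-1)\geq2\theta_j-6\sum_{i\in S}\tilde c_{ji}c_{ji}.
\end{equation*}
By Lemma \ref{lem:trunc}, the last term contributes $o(n)$ in total.

The function $|\tilde z_j|$ is $2\epsilon^{-1/2}$-Lipschitz in $u$, and its mean is at most $2\epsilon^{-1/2}$. Theorem \ref{thm:conc} therefore gives $E_uX_j^8=O_\epsilon(1)$. Since $|X_j-\psi(X_j)|\leq X_j^2/R$, we get $(E_ur_j^4)^{1/4}=O_\epsilon(1/R)$. Now use $|z_j|^2-1=(|z_j|-1)(|z_j|+1)$, H\"older's inequality with exponents $4,2,4$, and $E_u|z_j|^4\leq3\sigma_j^4$. This gives
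\begin{equation*}
|E_ur_j(|z_j|^2-1)|\leq O_\epsilon(1/R)\,\big(E_u(|z_j|-1)^2\big)^{1/2}(1+\sigma_j).
\end{equation*}
By the Cauchy--Schwarz inequality and (\ref{eq:flat}), the expected sum over $j$ is $O_\epsilon(n/(R\sqrt d))$.
\end{proof}

\begin{lemma}\label{lem:cost}
$\displaystyle E(fz)^TG(fz)\leq\beta\,E\sum_{j\in T}f_j^2+o(n)$.
\end{lemma}
\begin{proof}
Fix a second level $\epsilon'\in(0,\frac12]$. Let $C'$ be the $\epsilon'$-truncation of $C$, and put $z'=C'u_S$ and $\Gamma'=C'C'^T$. Since $\|G\|\leq1$ and $|f_j|\leq2R$, Lemma \ref{lem:trunc} shows that replacing $z$ by $z'$ changes the left side by $O(R^2\sqrt{\epsilon'}\,n)$. Define the $T\times T$ matrices $J$ and $\bar J$ by
\begin{equation*}
J_{jl}=z_j'^TG_{jl}z_l',\qquad \bar J_{jl}=E_uJ_{jl}=\tr(G_{jl}\Gamma'_{lj}).
\end{equation*}
Then $(fz')^TG(fz')=f^TJf$. We split this form into three parts.

\emph{The fluctuation of $J$.} Fix $S$ and $a\in\{0,\pm1\}^T$. The function $|G^{1/2}(az')|$ is $(2/\sqrt{\epsilon'})$-Lipschitz in $u$ and is bounded by $2\sqrt{n/\epsilon'}$. So its square $a^TJa$ is $(8\sqrt n/\epsilon')$-Lipschitz. Theorem \ref{thm:conc} and a union bound over at most $3^n$ vectors give
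\begin{equation*}
E_u\max_{a\in\{0,\pm1\}^T}|a^T(J-\bar J)a|=O\big(n/(\epsilon'\sqrt d)\big).
\end{equation*}
A bilinear form on a product of two cubes is largest at vertices. By polarization, $|f^T(J-\bar J)f|$ is therefore at most $8R^2$ times this maximum. Its expectation is $o(n)$.

\emph{The diagonal of $\bar J$.} By (\ref{eq:Gamma}),
$\bar J_{jj}=\tr(D_j\Gamma'_{jj})\leq\beta\sigma_j^2+(4/\epsilon')\hs{D_j-\beta I}$.
By (\ref{eq:flat}) it follows that $E\sum_j\bar J_{jj}f_j^2\leq\beta E\sum_jf_j^2+o(n)$.

\emph{The off-diagonal part of $\bar J$.} We have $\bar J_{jl}^2\leq\rho_{jl}\hs{\Gamma'_{jl}}^2$ and $\sum_l\hs{\Gamma'_{jl}}^2\leq(4/\epsilon')^2$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:incoh},
\begin{equation*}
E\sum_{j\neq l}\bar J_{jl}^2\leq(4/\epsilon')^2\Big(nE\sum_{j\neq l}\rho_{jl}^2\Big)^{1/2}=o(n).
\end{equation*}
Let $\Sigma=E_uff^T$. For $a\in\R^T$, the gradient of $a^Tf$ in $u$ has squared norm at most $4d\|\tilde C\|^2\sum_ja_j^2|\tilde z_j|^2$. The Poincar\'e inequality of Theorem \ref{thm:conc} thus gives $\|\Sigma\|\leq8(4/\epsilon)^2$, and so $\sum_{j,l}\Sigma_{jl}^2=O_\epsilon(n)$. One more use of the Cauchy--Schwarz inequality gives $E\sum_{j\neq l}\bar J_{jl}\Sigma_{jl}=o(n)$.

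We have proved the lemma up to an error $O(R^2\sqrt{\epsilon'}\,n)$. Its statement does not involve $\epsilon'$, so we may let $\epsilon'\to0$.
\end{proof}

We now take expectations in (\ref{eq:lagr}) with the multipliers (\ref{eq:mu}). Lemmas \ref{lem:gain} and \ref{lem:cost}, together with (\ref{eq:theta}), give
\begin{equation*}
d\,E\Xi\;\geq\;\Big(\frac1\beta-\frac1{2\beta}\Big)E\sum_{j\in T}\theta_j-O_\epsilon(n/R)-o(n)\;\geq\;\Big(\frac q{2\beta}-O(\epsilon)-O_\epsilon(1/R)\Big)n-o(n).
\end{equation*}
On the other hand, (\ref{eq:basic}) says that $\eta\geq\beta qE\Xi/n-3d^{-2}$. Let $d\to\infty$, then $R\to\infty$, and then $\epsilon\to0$. The result is
\begin{equation}
\liminf_{d\to\infty}\;d\,\big(\alpha_*(\beta,d)-2\beta+\beta^2\big)\geq\frac{q^2}2 . \label{eq:second}
\end{equation}

\subsection{Fixed block-length and $\beta$ close to one}
\label{sec:dense}

Now $d$ is fixed and $o(n)$ again refers to $n\to\infty$. Let $\alpha<1$ be attainable and put $\delta=1-\alpha$. By (\ref{eq:first}), $\delta\leq q^2$. Enlarging $W$ preserves Lemma \ref{lem:blowup}, so we may assume that $\dim W=\lfloor\alpha N\rfloor$. Let $Q$ be the orthogonal projection onto $W^\perp$ and let $t_i=\tr Q_{ii}$. Then
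\begin{equation}
\sum_it_i=\delta n+O(1),\qquad \sum_i\hs{Q_{ji}}^2=t_j,\qquad \hs{Q_{ji}}^2\leq d\,t_it_j . \label{eq:Q}
\end{equation}
The last bound holds because $Q$ is positive semidefinite.

Since $z^*$ is orthogonal to $Qu_S$,
\begin{equation*}
u_S^TQu_S=(u_S-z^*)^TQu_S\leq2\sqrt{hn}+\sum_{j\in T}|(Qu_S)_j| .
\end{equation*}
Let $Y_j=\sum_{i=1}^nQ_{ji}u_i$. Adding independent centered terms cannot decrease an expected norm, so $E_u|(Qu_S)_j|\leq E|Y_j|$. Therefore
\begin{equation}
\beta\delta n\leq q\sum_{j=1}^nE|Y_j|+o(n). \label{eq:dense1}
\end{equation}

Fix $\epsilon>0$. Call $i$ \emph{heavy} if $t_i>\epsilon$, and \emph{light} otherwise. Since $E|Y_j|\leq\sqrt{t_j}$, the heavy indices contribute at most $\sum_jt_j/\sqrt\epsilon$ to the sum in (\ref{eq:dense1}). For a light $j$ with $t_j>0$ we replace the $u_i$ by multiples of independent standard normal vectors $g_i$, in two different ways.

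For light $i$ we replace $u_i$ by $g_i/\sqrt d$, one index at a time, as in Lindeberg's proof of the central limit theorem. The first two moments agree. The function $(|y|^2+s^2)^{1/2}$ is within $s$ of $|y|$, and its third directional derivatives are $O(s^{-2})$. Both $E|Q_{ji}u_i|^3$ and $E|Q_{ji}g_i/\sqrt d|^3$ are $O(\hs{Q_{ji}}^3)$. By (\ref{eq:Q}), the change in $E|Y_j|$ is thus at most
\begin{equation*}
s+O\Big(s^{-2}\sum_{i\ \mathrm{light}}\hs{Q_{ji}}^3\Big)\leq s+O\big(s^{-2}t_j^{3/2}\sqrt{d\epsilon}\big)=O\big((d\epsilon)^{1/6}\sqrt{t_j}\big),
\end{equation*}
where we chose $s=(d\epsilon)^{1/6}\sqrt{t_j}$. These constants are absolute.

For heavy $i$ we replace $u_i$ by $g_i/\sqrt{d\gamma_d}$. The conditional mean of this vector given its direction is that direction. By Jensen's inequality the expected norm can only increase.

We arrive at a centered Gaussian vector in $\R^d$ with second moment $(t_j-b_j)+b_j/\gamma_d$, where $b_j=\sum_{i\ \mathrm{heavy}}\hs{Q_{ji}}^2$. Any centered Gaussian vector $Y$ in $\R^d$ satisfies $E|Y|\leq(\gamma_dE|Y|^2)^{1/2}$. To see this, write $Y=\chi_dFu$ with $u$ uniform and independent of $\chi_d$, and use $E|Fu|\leq\hs{F}$. Hence
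\begin{equation*}
E|Y_j|\leq\big(\gamma_dt_j+(1-\gamma_d)b_j\big)^{1/2}+O\big((d\epsilon)^{1/6}\sqrt{t_j}\big).
\end{equation*}
Now $\sum_jb_j\leq\sum_{i\ \mathrm{heavy}}t_i$, and $1-\gamma_d\leq\gamma_d$ by (\ref{eq:gamma}). So
\begin{equation*}
\sum_{j\ \mathrm{light}}\big(\gamma_dt_j+(1-\gamma_d)b_j\big)\leq\gamma_d\sum_{j=1}^nt_j .
\end{equation*}
We insert these bounds into (\ref{eq:dense1}), apply the Cauchy--Schwarz inequality, and let $n\to\infty$. This gives
$\beta\sqrt\delta\leq q\big(\sqrt{\gamma_d}+O((d\epsilon)^{1/6})+\sqrt{\delta/\epsilon}\big)$.
With $\epsilon=q^{3/2}$ and $\delta\leq q^2$ we obtain
\begin{equation}
1-\alpha\leq\frac{q^2}{\beta^2}\Big(\sqrt{\gamma_d}+O(d^{1/6}q^{1/4})\Big)^2 . \label{eq:third}
\end{equation}

The next theorem collects what has been shown in this section.

\begin{theorem}[Weak threshold over all matrices]\label{thm:main}
Let $\beta\in(0,1)$ and $d\geq1$. Let $\alpha_*(\beta,d)$ be the smallest attainable ratio (\ref{eq:alphastar}) over all matrices, for uniformly random location and directions, and let $\alpha_w(\beta,d)$ be the Gaussian threshold (\ref{eq:alphaw}).
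\begin{enumerate}
\item For all $\beta$ and $d$,
\begin{equation*}
2\beta-\beta^2\leq\alpha_*(\beta,d)\leq\alpha_w(\beta,d)\leq2\beta-\beta^2+\frac{(1-\beta)^2}{2d}.
\end{equation*}
\item For fixed $\beta$, as $d\to\infty$,
\begin{equation*}
\alpha_*(\beta,d)=2\beta-\beta^2+\frac{(1-\beta)^2}{2d}+o\Big(\frac1d\Big)=\alpha_w(\beta,d)-o\Big(\frac1d\Big).
\end{equation*}
\item For fixed $d$, as $\beta\to1$,
\begin{equation*}
1-\alpha_*(\beta,d)=\gamma_d(1-\beta)^2\big(1+O_d((1-\beta)^{1/4})\big),
\end{equation*}
and the same expansion holds for $1-\alpha_w(\beta,d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds on $\alpha_*$ and $\alpha_w$ are (\ref{eq:sandwich}). The three lower bounds on $\alpha_*$ are (\ref{eq:first}), (\ref{eq:second}) and (\ref{eq:third}).
\end{proof}

For $d=1$ the theorem has a geometric meaning. Let $a_1,\dots,a_n$ be any vectors in a space of dimension at most $\alpha n$, where $\alpha<\alpha_*(\beta,1)$. Then only an exponentially small fraction of the $2^k\binom nk$ signed $k$-subsets lie in a proper face of the polytope $\mathrm{conv}\{\pm a_1,\dots,\pm a_n\}$. Part 3 says that in small relative codimension the random polytopes of \cite{Don06} are asymptotically extremal, with the sharp constant $2/\pi$.

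%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Upper-bounding $\beta_w$ -- locally invariant $A$}
\label{sec:windows}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A small amount of randomness in $A$ makes the converse exact at every $(\beta,d)$. Call a random matrix \emph{$L$-invariant} if its blocks can be partitioned into fixed windows, each with at least $L$ blocks, so that $A$ and $A\,\mathrm{diag}(O_1,O_2,\dots)$ have the same law for all orthogonal matrices $O_t$ acting on the columns of window $t$.

One example is a matrix with independent centered Gaussian columns whose covariance is constant on each window and otherwise arbitrary. The spatially coupled matrices of \cite{KMSSZ,DJaM} are of this form. Concatenations of independent uniformly random orthogonal matrices are another example. Note that a window may have bounded size, and that nothing is assumed about how different windows interact.

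We relax the condition of Theorem \ref{thm:cert} by letting $z$ have its own scale in each window. The constraint set then becomes a product of cones. For such products we prove a kinematic inequality in which the subspace is arbitrary.

\begin{lemma}\label{lem:product}
Let $W$ be any subspace of $\R^{N_1}\times\dots\times\R^{N_r}$. For each $t$ let $\cK_t\subset\R^{N_t}$ be a nonzero closed convex cone with empty interior that contains no line. Let the $O_t$ be independent uniformly random orthogonal matrices, and let the $V_t=V(\cK_t)$ be independent. Then
\begin{equation*}
P\Big(W\cap\prod_tO_t(\cK_t\setminus\{0\})\neq\emptyset\Big)\leq P\Big(\sum_t(N_t-V_t-1)\leq\dim W\Big).
\end{equation*}
\end{lemma}
\begin{proof}
For $1\leq l\leq N_t$ let $\cH_l\subset\R^{N_t}$ be a relatively open half of an $l$-dimensional subspace. Like $\cK_t\setminus\{0\}$, it is convex, closed under positive scaling, and does not contain $0$. Let $\cK'\subset\R^{N_t}$ be any nonempty convex cone, and let $V'$ be the variable associated with its closure. The equality in Theorem \ref{thm:kin} gives
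$P(O_t\cH_l\cap\cK'\neq\emptyset)=P(l+V'\geq N_t+1)$.
Since $V_t+1\leq N_t$, the inequality in Theorem \ref{thm:kin} now gives
\begin{equation}
P\big(O_t(\cK_t\setminus\{0\})\cap\cK'\neq\emptyset\big)\leq P(V_t+V'\geq N_t)=P\big(O_t\cH_{V_t+1}\cap\cK'\neq\emptyset\big), \label{eq:swap}
\end{equation}
where $V_t$ is independent of $O_t$.

We replace the sets $\cK_t\setminus\{0\}$ by $\cH_{V_t+1}$ one at a time. At step $t$, condition on all the other factors. Take the points of $W$ that satisfy the constraints of those factors, and let $\cK'$ be their projection onto $\R^{N_t}$. This set is empty or a convex cone. So by (\ref{eq:swap}) the replacement does not decrease the probability of a nonempty intersection.

After all the replacements, let $U_t$ be the span of $O_t\cH_{V_t+1}$. Put $W_0=W$, and let $W_t$ consist of the points of $W_{t-1}$ whose $t$-th component lies in $U_t$. The projection of $W_{t-1}$ onto $\R^{N_t}$ is a subspace independent of $U_t$. Almost surely these two subspaces either meet only in $0$ or together span $\R^{N_t}$. If $W$ meets the product, the first case is excluded for every $t$. In the second case $\dim W_t=\dim W_{t-1}-(N_t-V_t-1)$. Summing over $t$ proves the lemma.
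\end{proof}

We apply the lemma to an $L$-invariant matrix in the product model. After subdividing, we may assume that window $t$ has $L_t\in[L,2L)$ blocks, so $N_t=dL_t$. Let $k_t$ be the number of its blocks that lie in $S$. Let $\partial_t\subset\R^{N_t}$ be the set of vectors that satisfy the constraints of Theorem \ref{thm:cert} on window $t$, and let $\cK_t$ be the cone generated by $\partial_t$.

If $k_t\geq2$, then $\cK_t$ satisfies the assumptions of Lemma \ref{lem:product}. We discard the other windows by projecting the row space, which does not increase its dimension. By invariance we may multiply $A$ by independent uniformly random rotations of the windows. Conditioning on the unrotated matrix and on $(S,u)$, we see that the probability of success is at most
\begin{equation}
P\Big(\sum_tZ_t\leq\alpha N\Big),\qquad Z_t=(N_t-V(\cK_t)-1)1_{k_t\geq2}. \label{eq:Zsum}
\end{equation}
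The $Z_t$ are independent and lie in $[0,2dL]$.

It remains to estimate their means. By \cite[Theorem 4.3]{ALMT}, for any norm $\phi$ and any $x\neq0$,
\begin{equation*}
E\dist^2\big(g,\mathrm{cone}\,\partial\phi(x)\big)\geq\inf_{\tau\geq0}E\dist^2\big(g,\tau\partial\phi(x)\big)-\frac{2\sup\{|s|:s\in\partial\phi(x)\}}{\phi(x/|x|)} .
\end{equation*}
The set $\partial_t$ is a subdifferential of the $\ell_2/\ell_1$ norm of the window. For this norm the infimum equals $N_t\alpha_w(k_t/L_t,d)$, and the last term is at most $2\sqrt{L_t}$. The function $\alpha_w(\cdot,d)$ is bounded and concave, hence continuous at $\beta$. By the law of large numbers for $k_t$,
\begin{equation}
EZ_t\geq N_t\big(\alpha_w(\beta,d)-o(1)\big)\qquad\mbox{as }L\to\infty. \label{eq:Zmean}
\end{equation}

\begin{theorem}[Exact optimality among locally invariant ensembles]\label{thm:windows}
Let $d\geq1$, $\beta\in(0,1)$ and $\alpha<\alpha_w(\beta,d)$. There are constants $L$ and $c>0$, depending only on $\alpha$, $\beta$ and $d$, with the following property. For all large $n$, every $L$-invariant random matrix with $dn$ columns and at most $\alpha dn$ rows satisfies $Ep_k(A)\leq e^{-cn}$, where $k=\lfloor\beta n\rfloor$.
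\end{theorem}
\begin{proof}
Choose $\alpha'\in(\alpha,\alpha_w)$. By (\ref{eq:Zmean}), $\sum_tEZ_t\geq\alpha'N$ if $L$ is large enough. There are at most $n/L$ windows, so Hoeffding's inequality bounds (\ref{eq:Zsum}) by $\exp(-(\alpha'-\alpha)^2n/(2L))$. Conditioning on $|S|=k$ costs a factor $e^{o(n)}$.
\end{proof}

An i.i.d.\ Gaussian matrix is $L$-invariant for every $L\leq n$. So the threshold in Theorem \ref{thm:windows} is sharp, and the theorem contains the upper bound of \cite{S13}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
\label{sec:discuss}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The thresholds of \cite{S09,S13} were known to be exact for Gaussian matrices. We have shown that, for uniformly random locations and directions, they largely describe $\ell_2/\ell_1$-optimization itself. At every $(\beta,d)$ the best matrix saves at most half an equation per block. At fixed $\beta$ this saving vanishes as the blocks grow, even though the number of equations per block tends to infinity. The ratio $\alpha_*/\beta$ is always at least $2-\beta$, so the gap to the information-theoretic limit can be closed only by changing the decoder. Spatial coupling with long windows gives this decoder no gain at all.

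The proof also shows what a near-optimal matrix for long blocks must look like. By (\ref{eq:flat}) and Lemma \ref{lem:incoh}, the matrix $G$ restricted to the zero blocks has, on average, nearly constant diagonal blocks and small off-diagonal blocks. Conditions of this kind are assumptions in universality theorems such as \cite{Proj}. Here they follow from near-optimality.

We have not determined $\alpha_*(\beta,d)$ at any fixed pair $(\beta,d)$. In particular, for fixed $d$ and $\beta\to0$ our lower bound is smaller than $\alpha_w$ by a factor of order $\log(1/\beta)$, and we do not expect Gaussian matrices to be optimal there. It would be interesting to decide whether $\alpha_*=\alpha_w$ holds exactly once $\beta$ exceeds a critical value that tends to zero as $d\to\infty$.

\end{document}
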